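# Decreasing Cascades with Bounded Fatigue Are Within a Constant Factor of a Distribution over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of the theory of influence in social networks replaces the spread of a behavior by reachability in a random graph. Kempe, Kleinberg and Tardos showed that their *decreasing cascade model* has no exact description of this kind. We show that it has an approximate one, whose quality depends only on the individual nodes, and not on the size or depth of the network. If every first attempt to influence a node succeeds with probability at least $q$, then one efficiently samplable distribution over graphs gives all activation probabilities, for all seed sets, to within a factor $q$. This factor is optimal. If the probabilities are arbitrarily small, but nodes tire of repeated attempts at a rate of at most $K$, the factor is $1/(2K+2)$, which is optimal up to a constant.

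The proof uses only a weak form of the decreasing condition, which admits models that are not submodular. For all of these *weakly decreasing* models, on arbitrary directed networks, we obtain a $\min\{\rho,1-1/\mathrm e\}-\varepsilon$ approximation for influence maximization, where $\rho$ is the factor above. It is NP-hard to improve this ratio. We also show that submodularity cannot take the place of our condition: for one fixed submodular rule, no constant factor is possible.

## 1 Introduction

Imagine that a campaign gives a product to a few members of a community, and that a distant member later adopts it. Who deserves the credit? Perhaps one recipient set off a chain of recommendations that would have arrived in any case. Or perhaps many chains met along the way, and each succeeded only because the others had prepared the ground. If adoptions are always of the first kind, the process amounts to reachability in a random graph, and choosing the recipients, or *seeds*, is a covering problem.

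This is how the independent cascade and linear threshold models were first analyzed [1]. The same view underlies the fast algorithms and data structures that followed [2, 3]. Kempe, Kleinberg and Tardos [4] went beyond it with the decreasing cascade model, in which a node becomes harder to convince as failed attempts accumulate. They proved that the greedy algorithm remains a $1-1/\mathrm e-\varepsilon$ approximation, and they gave a five-node instance that matches no distribution over graphs. They also asked how general a model can be while still admitting a provable guarantee.

Mossel and Roch [5] extended the guarantee to all submodular activation functions. The models that are *exactly* distributions over graphs have since been characterized [6], and the higher-order conditions involved pass from the nodes to the network [7, 8]. Much less is known about approximate descriptions. A general monotone submodular function on $n$ elements can be approximated by a coverage function to within $O(\sqrt n\log n)$, and a polynomial loss is necessary [9]. Approximating each node separately does not help in a large network, since the errors multiply along paths. For the same reason, the guarantee of Li et al. [10] for almost submodular nodes decays exponentially in the number of such nodes. Schoenebeck and Tao [11] showed that arbitrarily small violations of submodularity can make the problem hard to approximate within a polynomial factor.

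In this paper, we show that in a decreasing cascade the errors need not multiply. Suppose that all seeds are run separately, on suitably shared randomness. Whenever the seeds together activate a node, one of them does so alone with probability at least $\rho$, where $\rho$ is determined by the worst single node. Thus the separation found in [4] can be no larger in a network than the bound for one node, and that bound is attained. The argument does not use submodularity. It therefore also yields an optimal approximation ratio for a class of non-submodular models, with no restriction on the network or on the number of non-submodular nodes.

### 1.1 The Weakly Decreasing Cascade Model

Let $V$ be a set of $n$ nodes. Each node $v$ has in-neighbors $N(v)\subseteq V\setminus\{v\}$, and the network may contain cycles. When a node $u\in N(v)$ becomes active, it makes one attempt to activate $v$. If the nodes of $S$ have already tried and failed, the attempt succeeds with probability $p_v(u,S)$. We write $S+u$ for $S\cup\{u\}$.

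As in [4], the order of the attempts is assumed not to matter. Hence there is a monotone *activation function* $f_v$, with $f_v(\emptyset)=0$, such that

$$p_v(u,S)=\frac{f_v(S+u)-f_v(S)}{1-f_v(S)}\qquad\text{whenever } f_v(S)<1 .$$

For arbitrary sets $S$, we read $f_v(S)$ as $f_v(S\cap N(v))$. Equivalently [4, Lemmas 1 and 2], each node draws an independent uniform threshold $\theta_v\in(0,1]$, and becomes active once $f_v$ of the active set reaches $\theta_v$. We let $\varphi(A)$ be the final active set for the seed set $A$, and $\sigma(A)=\mathrm E[|\varphi(A)|]$. *Influence maximization* asks for a set of $k$ seeds maximizing $\sigma$.

The model is *decreasing* if $p_v(u,S)$ is non-increasing in $S$. We call it *weakly decreasing* if, for all $v$ and all disjoint $S$ and $T$,

$$1-f_v(S\cup T)\ \ge\ (1-f_v(S))\,(1-f_v(T)). \tag{1}$$

In words, a group $T$ is never more persuasive after the failure of $S$ than it would have been at the outset. This is the analogue for sets of the "new worse than used" property from reliability theory [12]. Decreasing models satisfy (1), as one sees by adding the nodes of $T$ one at a time. The converse fails. For example, a node with three in-neighbors whose successive attempts succeed with probabilities $\frac12,0,\frac12$ satisfies (1), and is not submodular.

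By (1), a neighbor with $p_v(u,\emptyset)=0$ never affects $v$, so we omit such neighbors from $N(v)$. We then attach two parameters to each node.

- The *first-attempt probability* is $q_v=\min_{u\in N(v)}p_v(u,\emptyset)$, with $q_v=1$ if $N(v)=\emptyset$.
- The *fatigue rate* $K_v$ is the least $K\ge0$ such that
$$p_v(u,S)\ \ge\ \bigl(1-Kf_v(S)\bigr)\,p_v(u,\emptyset) \tag{2}$$
for all $S\subseteq N(v)$ with $f_v(S)<1$ and all $u\in N(v)\setminus S$.

The fatigue rate compares the loss in receptiveness with the chance that $v$ would have adopted by then. It is $0$ in the independent cascade model, and it is always at most $1/q_v$. Our results are stated in terms of

$$\rho\ =\ \min_{v\in V}\ \max\Bigl\{\,q_v,\ \frac1{2K_v+2}\Bigr\}.$$

For instance, the five-node example of [4] has $\rho=\frac12$. For an example with small probabilities, let a node of even in-degree $d$ yield to each of its first $d/2$ attempts with probability $1/d$, and ignore the rest. Then $K_v\le 1/(1-\mathrm e^{-1/2})$. Every network of such nodes has $\rho>\frac18$, whatever its degrees.

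In algorithmic statements, we assume oracle access to the $f_v$ and unit-cost real arithmetic. We also assume that the $K_v$ are given. Upper bounds on them suffice, if $\rho$ is defined from those bounds.

## 2 An Approximation by Graphs

For a directed graph $H$ on $V$, let $R_t$ be the set of nodes that have a path to $t$, including $t$ itself. Our main theorem is the following.

**Theorem 1.** *For every weakly decreasing cascade model, there is a distribution over directed graphs $H$ on $V$ such that, for all $A\subseteq V$ and $t\in V$,*

$$\mathrm{Prob}[A\cap R_t\ne\emptyset]\ \le\ \mathrm{Prob}[t\in\varphi(A)]\ \le\ \frac1\rho\,\mathrm E\Bigl[1-(1-\rho)^{|A\cap R_t|}\Bigr]. \tag{3}$$

*The first inequality is an equality when $|A|=1$. A graph $H$ can be sampled in expected polynomial time.*

Say that a distribution over graphs *achieves the factor* $\beta$ if, for all $A$ and $t$,

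$$\beta\cdot\mathrm{Prob}[t\in\varphi(A)]\ \le\ \mathrm{Prob}[A\cap R_t\neq\emptyset]\ \le\ \mathrm{Prob}[t\in\varphi(A)].$$

The random variable on the right of (3) is at most $1$, and it vanishes when $A\cap R_t=\emptyset$. So our distribution achieves the factor $\rho$. In particular, the coverage function $c(A)=\sum_t\mathrm{Prob}[A\cap R_t\ne\emptyset]$ satisfies $\rho\,\sigma\le c\le\sigma$.

Before proving the theorem, we derive two consequences. Maximizing $c$ greedily would give a ratio of $\rho(1-1/\mathrm e)$. The precise form of (3) allows us to pay only the worse of the two factors. Algorithm 1 does so by a standard method for coverage functions, concave relaxation followed by rounding [13, 14]. We write $x(R)=\sum_{u\in R}x_u$.

> **Algorithm 1.** Seeding from Sampled Graphs
>
> 1. Sample graphs $H_1,\dots,H_m$ as in Theorem 1. Let $R_{t,j}$ be the set of nodes with a path to $t$ in $H_j$.
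> 2. Approximately maximize the concave function $\Phi(x)=\frac1m\sum_{j,t}\bigl(1-\mathrm e^{-x(R_{t,j})}\bigr)$ over $x\ge0$ with $x(V)=k$.
> 3. Choose $k$ nodes independently from the distribution $x/k$, derandomizing by conditional expectations of the coverage in $H_1,\dots,H_m$.

**Theorem 2.** *For every weakly decreasing cascade model and all $\varepsilon,\delta>0$, Algorithm 1 finds, with probability at least $1-\delta$, a $\min\{\rho,1-1/\mathrm e\}-\varepsilon$ approximation for influence maximization. Its expected running time is polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* Let $\hat c(A)$ be the average number of nodes reachable from $A$ in the sampled graphs. By Hoeffding's inequality and a union bound, $m=O(n^2\varepsilon^{-2}(n+\log(1/\delta)))$ samples give $|\hat c(A)-c(A)|\le\varepsilon/3$ for all $A$, with probability at least $1-\delta$. Assume that this holds.

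Let $r=\min\{\rho,1-1/\mathrm e\}$. For integers $s\ge0$, we have $(1-(1-\rho)^s)/\rho=\sum_{i<s}(1-\rho)^i$, which is non-increasing in $\rho$. So (3) also holds with $r$ in place of $\rho$. Let $A^*$ be optimal, and let $T$ contain each node of $A^*$ independently with probability $r$. Summing (3) over $t$ gives $\mathrm E[c(T)]\ge r\,\sigma(A^*)$. Since $1-r\ge 1/\mathrm e$, the indicator vector $x^*$ of $A^*$ satisfies

$$\Phi(x^*)\ \ge\ \mathrm E[\hat c(T)]\ \ge\ r\,\sigma(A^*)-\varepsilon/3 .$$

Step 2 maximizes a concave function with polynomially bounded gradient over a simplex. It therefore finds $x$ with $\Phi(x)\ge\Phi(x^*)-\varepsilon/3$ in polynomial time.

The $k$ independent draws hit a set $R$ with probability $1-(1-x(R)/k)^k\ge1-\mathrm e^{-x(R)}$. Step 3 thus returns a set $A$ with $\hat c(A)\ge\Phi(x)$, which we pad to size $k$ if necessary. Finally, $\sigma(A)\ge c(A)\ge r\,\sigma(A^*)-\varepsilon$, and $\sigma(A^*)\ge1$. ∎

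For decreasing models, the greedy algorithm of [4] already attains $1-1/\mathrm e-\varepsilon$. The content of Theorem 2 lies in the models that are not submodular. For those with $\rho\ge1-1/\mathrm e$, the loss of submodularity costs nothing in the ratio.

The second consequence is a compact summary of the entire influence function.

**Corollary 1.** *For every weakly decreasing cascade model, we can compute in expected polynomial time a sketch of $b=O(\varepsilon^{-2}\log(1/\delta))$ numbers per node, with the following property. For any given $A$, the sketch yields in time $O(b|A|)$ an estimate that lies between $(1-\varepsilon)\rho\,\sigma(A)$ and $(1+\varepsilon)\sigma(A)$ with probability at least $1-\delta$.*

*Proof.* Sample graphs as above, so that $\hat c$ approximates $c$ on all sets, and apply Cohen's size estimator [15, 3]. In each of $b$ rounds, give every pair $(t,j)$ an independent standard exponential rank, and store at $a$ the least rank of a pair with $a\in R_{t,j}$. The minimum of the stored values over $A$ is exponential with rate $m\,\hat c(A)$. Hence $b$ rounds determine $\hat c(A)$ to within a factor $1\pm\varepsilon/3$, with the required probability. ∎

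By contrast, sketches of polynomial size for general monotone submodular functions must lose a factor $\tilde\Omega(n^{1/3})$ [16, 17].

**Remark.** Theorem 1 extends to activation functions that are mixtures of weakly decreasing ones, with $\rho$ computed from the components. Given the other thresholds, a non-seed $v$ becomes active with probability $f_v(Y)$, where $Y$ is the cascade with $v$ deleted. The distribution of $\varphi(A)$ is therefore affine in each $f_v$, and we may first draw a component for each node. The triggering models of [1], including the linear threshold model, are mixtures of rules with $q_v=1$. For them, (3) reduces to the known exact description by graphs.

In Section 3, we reparametrize the model so that cascades from different seeds can share their randomness in a controlled way. Section 4 contains the proof of Theorem 1. Section 5 shows that the factors in Theorems 1 and 2 are optimal.

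## 3 The Poisson Threshold Model

It is natural to run all seeds on the same thresholds. This works when first attempts are strong. When they are weak, however, all attempts on a node succeed or fail together, and the cascades overlap far more than they should. We need a parametrization with more freedom.

Define the *hazard* of a set as $G_v(S)=-\ln(1-f_v(S))\in[0,\infty]$. Condition (1) says that $G_v$ is subadditive. A *representation* of $f_v$ consists of a $\sigma$-finite measure space $(\Omega_v,\mu_v)$ and *regions* $\Omega_v(S)\subseteq\Omega_v$. The regions must be increasing in $S$, with $\Omega_v(\emptyset)=\emptyset$ and

$$\mu_v(\Omega_v(S))=G_v(S).$$

Each node draws an independent Poisson process $\Pi_v$ with intensity $\mu_v$. It becomes active as soon as $\Pi_v$ *meets*, that is, has a point in, the region of its active in-neighbors. We write $\varphi_\Pi(A)$ for the final active set. It is the smallest superset of $A$ that is closed under this rule.

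**Lemma 1.** *For any representations of the $f_v$, the sets $\varphi_\Pi(A)$ and $\varphi(A)$ have the same distribution.*

*Proof.* Carry out the attempts one at a time. After the failure of $S$, the attempt of $u$ on $v$ succeeds exactly if $\Pi_v$ meets $\Omega_v(S+u)\setminus\Omega_v(S)$. This set has not been inspected before. The conditional probability of success is thus $1-\exp(G_v(S)-G_v(S+u))=p_v(u,S)$. When no attempts remain, the active set is $\varphi_\Pi(A)$. ∎

We want representations in which disjoint sets of neighbors are not too strongly correlated. Consider a set $S\subseteq N(v)$ with $f_v(S)<1$, a node $u\in N(v)\setminus S$, and any sets $Y_1,\dots,Y_\ell\subseteq N(v)\setminus(S+u)$. Put

$$\Delta=\Omega_v(S+u)\setminus\Omega_v(S),\qquad E=\textstyle\bigcup_j\Omega_v(Y_j).$$

We call the representation *$\beta$-decorrelated* if, for all such choices,

$$\beta\cdot\mathrm{Prob}[\Pi_v\text{ meets both }\Delta\text{ and }E]\ \le\ \mathrm{Prob}[\Pi_v\text{ meets }\Delta]\cdot\mathrm{Prob}[\Pi_v\text{ meets }E]. \tag{4}$$

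**Lemma 2.** *Every weakly decreasing $f_v$ has a $q_v$-decorrelated representation, and also a $1/(2K_v+2)$-decorrelated one. Both can be sampled efficiently.*

*Proof.* We drop the subscript $v$. For the first claim, take $\Omega(S)=(0,G(S)]$ on the half-line with Lebesgue measure. This is the usual threshold model. If $E\neq\emptyset$, then $\Pi$ meets $E$ with probability at least $q$, and (4) follows.

For the second claim, let $M=2K+1$. Write $p_u=f(\{u\})$, $g_u=G(\{u\})>0$ and $g(S)=\sum_{u\in S}g_u$. Subadditivity gives $G(S)\le g(S)$.

Let $\Xi=(0,\infty)^{N(v)}$, with the measure that is $1/M$ times the law of independent standard exponentials $\xi_u$. The space $\Omega$ is the disjoint union of $\Xi$ and the half-line $(1/M,\infty)$. Call $S$ *light* if $MG(S)<1$, and *heavy* otherwise. For nonempty light $S$, define

$$s(S)=\frac{-\ln(1-MG(S))}{g(S)},\qquad \Omega(S)=\{\xi\in\Xi:\ \xi_u\le g_u\,s(S)\text{ for some }u\in S\}.$$

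This region has measure $\frac1M(1-\mathrm e^{-g(S)s(S)})=G(S)$. For heavy $S$, define $\Omega(S)=\Xi\cup(1/M,G(S)]$. To sample the model, we need only the points in $\Xi$, of which there are $1/M$ in expectation, and the first point on the half-line.

*The regions are increasing.* It suffices to show that $s(S+u)\ge s(S)$ when $S\ne\emptyset$ and $S+u$ is light. In this case, $1-p_u=\mathrm e^{-g_u}>1-1/M=2K/M$. Using (2), and then $f(S)\le G(S)$ and $p_u\le g_u$, we obtain

$$g_u-\bigl(G(S+u)-G(S)\bigr)=\ln\frac{1-p(u,S)}{1-p_u}\ \le\ \frac{Kf(S)\,p_u}{1-p_u}\ \le\ \frac M2\,G(S)\,g_u .$$

With $x=MG(S)$ and $x'=MG(S+u)$, this says that $x'-x\ge Mg_u(1-x/2)$.

Let $\psi(x)=-\ln(1-x)$. This function is convex, and comparing power series shows that $\psi(x)/x\le(1-x/2)/(1-x)$. Hence

$$\psi(x')-\psi(x)\ \ge\ \frac{x'-x}{1-x}\ \ge\ Mg_u\,\frac{\psi(x)}x\ \ge\ g_u\,\frac{\psi(x)}{g(S)} .$$

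Rearranging gives $\psi(x')/(g(S)+g_u)\ge\psi(x)/g(S)$, as required.

*The representation is decorrelated.* Let $a=\mu(\Delta)$, $b=\mu(E)$ and $w=\mu(\Delta\cap E)$. If $a$ or $b$ is infinite, one of the two events is certain, and (4) is trivial. Otherwise, we claim that $w\le Mab$.

If some $Y_j$ is heavy, then $b\ge1/M$, and so $w\le a\le Mab$. If none is, then $E\subseteq\Xi$. Membership in $E$ depends only on the coordinates in $\bigcup_jY_j$, while membership in $\Delta\cap\Xi$ depends only on those in $S+u$. These coordinates are disjoint, so $w=M\mu(\Delta\cap\Xi)\,b\le Mab$.

Now let $P=(1-\mathrm e^{-a})(1-\mathrm e^{-b})$ be the right-hand side of (4). The probability of meeting both sets is $P+\mathrm e^{-a-b}(\mathrm e^w-1)$. We have $\mathrm e^w-1\le w\mathrm e^w$ and $w\le(a+b)/2$. Together with the inequality $x\mathrm e^{-x/2}\le1-\mathrm e^{-x}$, these give

$$\mathrm e^{-a-b}(\mathrm e^w-1)\ \le\ Mab\,\mathrm e^{-(a+b)/2}\ \le\ MP .$$

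So (4) holds with $\beta=1/(M+1)=1/(2K+2)$. ∎

## 4 Proof of Theorem 1

Give each node the better of its two representations, so that all of them are $\rho$-decorrelated. Draw $\Pi$, and let $H$ contain the arc $(a,t)$ whenever $t\in\varphi_\Pi(\{a\})\setminus\{a\}$. Sampling $H$ thus takes $n$ single-seed cascades.

If $t\in\varphi_\Pi(\{a\})$, then $\varphi_\Pi(\{t\})\subseteq\varphi_\Pi(\{a\})$. Hence $a\in R_t$ if and only if $t\in\varphi_\Pi(\{a\})$. Since $\bigcup_{a\in A}\varphi_\Pi(\{a\})\subseteq\varphi_\Pi(A)$, Lemma 1 gives the first inequality of (3), with equality for a single seed.

For the second inequality, fix $t$. The idea is to discard each seed with probability $1-\rho$, and then to peel off the seeds one at a time. In the true process, the cascade from the first seed removes nodes from the network. We will show that this removal compensates for the overlap between the first seed and the others in $H$.

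For $B\subseteq V$, consider the network with the nodes of $B$ deleted. Activation functions and regions are restricted to the remaining nodes, and seeds in $B$ are ignored. Both (1) and (4) are preserved. In this network, let

- $h_B(A)$ be the probability that the seed set $A$ activates $t$;
- $c_B(T)$ be the probability that $t\in\varphi_\Pi(\{b\})$ for some $b\in T$;
- $F_B(A)=\mathrm E[c_B(T)]$, where $T$ contains each node of $A$ independently with probability $\rho$.

All three are $0$ if $t\in B$, and we omit the subscript when $B=\emptyset$. Notice that $F(A)=\mathrm E[1-(1-\rho)^{|A\cap R_t|}]$. We must therefore prove that

$$F(A)\ \ge\ \rho\,h(A). \tag{5}$$

We use induction on $|A|$, for all networks satisfying (1) and (4) simultaneously. The case $A=\emptyset$ is trivial. Otherwise, pick $a\in A$ and let $A'=A\setminus\{a\}$. Let $X$ be the random final set of the cascade from $a$ alone.

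We first bound $h(A)$, using the residual process of [4]. In the threshold model, condition on $X$. The thresholds of the nodes $v\notin X$ are then independent and uniform on $(f_v(X),1]$. Adding the seeds $A'$ thus starts a threshold process on $V\setminus X$, with activation functions

$$S\ \mapsto\ \frac{f_v(X\cup S)-f_v(X)}{1-f_v(X)}\ \le\ f_v(S).$$

The inequality is (1). For fixed thresholds, larger activation functions give a larger active set. Hence

$$h(A)\ \le\ \mathrm{Prob}[t\in X]+\mathrm E[h_X(A')]. \tag{6}$$

Next, we bound $F(A)$. Fix $T\subseteq A'$. Let $\mathcal F$ be the event that $a\in R_t$, and $\mathcal E$ the event that $T\cap R_t\ne\emptyset$. Averaging over whether $a$ is kept, we get

$$\begin{aligned}(1-\rho)\,c(T)+\rho\,c(T+a)&=\rho\,\mathrm{Prob}[\mathcal F]+\mathrm{Prob}[\mathcal E]-\rho\,\mathrm{Prob}[\mathcal E\cap\mathcal F]\\&\ge\ \rho\,\mathrm{Prob}[t\in X]+\mathrm E[c_X(T)].\end{aligned}$$

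The inequality is Lemma 3 below. Now average over $T$, and apply the induction hypothesis in each network with $X$ deleted:

$$F(A)\ \ge\ \rho\,\mathrm{Prob}[t\in X]+\mathrm E[F_X(A')]\ \ge\ \rho\bigl(\mathrm{Prob}[t\in X]+\mathrm E[h_X(A')]\bigr).$$

By (6), the right-hand side is at least $\rho\,h(A)$. This proves (5), and with it the theorem. ∎

**Lemma 3.** *With $a$, $T$, $X$, $\mathcal E$ and $\mathcal F$ as above,*

$$\mathrm E[c_X(T)]\ \le\ \mathrm{Prob}[\mathcal E]-\rho\,\mathrm{Prob}[\mathcal E\cap\mathcal F].$$

*Proof.* We separate the randomness of $a$ from that of the other seeds, one attempt at a time. Revealing thresholds only as needed is an idea used in [4, 5]. Here, we also hand the other seeds a fresh copy of whatever has been revealed.

Run the cascade from $a$ on $\Pi$, choosing each attempt by a fixed rule. After $i$ attempts, let $B_i$ be the active set. For $v\notin B_i$, let $S_{v,i}\subseteq B_i$ be the set of nodes that have failed to activate $v$.

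Let $\tilde\Pi$ be an independent copy of $\Pi$. For $v\notin B_i$, define $\Pi^i_v$ to agree with $\tilde\Pi_v$ on $\Omega_v(S_{v,i})$, and with $\Pi_v$ elsewhere. Given the outcomes of the first $i$ attempts, the $\Pi^i_v$ are independent Poisson processes with intensities $\mu_v$.

Let $\mathcal E_i$ be the event that some single seed $b\in T$ activates $t$, when $B_i$ is deleted and the processes $\Pi^i$ are used. Define

$$J_i=\mathbf 1_{\mathcal E_i}\cdot(1-\rho\,\mathbf 1_{\mathcal F}).$$

We keep all of these objects fixed once the cascade from $a$ has ended, which happens within $n^2$ attempts.

At the start, $\Pi^0=\Pi$ and only $a$ is deleted, so $\mathcal E_0\subseteq\mathcal E$. Hence $\mathrm E[J_0]\le\mathrm{Prob}[\mathcal E]-\rho\,\mathrm{Prob}[\mathcal E\cap\mathcal F]$. At the end, $B_i=X$. If $\mathcal F$ holds, then $t$ has been deleted and $\mathcal E_i$ fails. The final value of $J_i$ is therefore $\mathbf 1_{\mathcal E_i}$, which has expectation $\mathrm E[c_X(T)]$. It remains to show that $\mathrm E[J_{i+1}]\le\mathrm E[J_i]$.

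Condition on the outcomes of the first $i$ attempts, and let the next attempt be that of $u$ on $v$. Write $S=S_{v,i}$ and $\Delta=\Omega_v(S+u)\setminus\Omega_v(S)$. Let $\mathcal A$ be the event that the attempt succeeds. This is the event that $\Pi^i_v$ meets $\Delta$, since $\Pi^i_v$ and $\Pi_v$ agree there. Condition further on $\Pi_w$ and $\tilde\Pi_w$ for all $w\ne v$. This does not change the law of the processes at $v$.

Suppose first that $\mathcal E_i$ holds even if $v$ is given no points. Then $\mathcal E_i$ is certain, and $J_{i+1}\le J_i$.

Suppose now that it does not. For $b\in T\setminus(B_i+v)$, let $Y_b$ be the cascade from $b$ with $B_i+v$ deleted. It does not contain $t$. The seed $b$ activates $v$ exactly if $\Pi^i_v$ meets $\Omega_v(Y_b)$, and the rest of its cascade does not depend on the points of $v$. Let $T'$ consist of those $b$ that would then go on to activate $t$, and let $E=\bigcup_{b\in T'}\Omega_v(Y_b)$. We have

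$$\mathcal E_i=\{\Pi^i_v\text{ meets }E\},\qquad \mathcal E_{i+1}=\mathcal A^c\cap\{\Pi^{i+1}_v\text{ meets }E\}.$$

The second identity holds because $v$ is deleted when the attempt succeeds.

Write $\alpha=\mathrm{Prob}[\mathcal A]$, $y=\mathrm{Prob}[\mathcal E_i]$ and $z=\mathrm{Prob}[\mathcal E_i\cap\mathcal A]$. The sets $Y_b$ avoid $B_i\supseteq S+u$, so (4) applies and gives $\rho z\le\alpha y$.

Given that the attempt fails, $\Pi_v^{i+1}$ is again a Poisson process with intensity $\mu_v$. Hence $\mathrm{Prob}[\mathcal E_{i+1}]=(1-\alpha)y$. Moreover, after a failure $\Pi^i_v$ has no points in $\Delta$, so $\Pi^i_v\subseteq\Pi^{i+1}_v$. It follows that $\mathcal E_i\cap\mathcal A^c\subseteq\mathcal E_{i+1}$, and therefore

$$\mathrm{Prob}[\mathcal E_i\setminus\mathcal E_{i+1}]=z,\qquad \mathrm{Prob}[\mathcal E_{i+1}\setminus\mathcal E_i]=(1-\alpha)y-(y-z)=z-\alpha y .$$

The weight $1-\rho\mathbf 1_{\mathcal F}$ always lies between $1-\rho$ and $1$. So the conditional expectation of $J_{i+1}-J_i$ is at most

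$$(z-\alpha y)-(1-\rho)z\ =\ \rho z-\alpha y\ \le\ 0 .$$

This completes the proof. ∎

## 5 Lower Bounds

We now show that the factor in Theorem 1 is optimal, that submodularity cannot replace (1), and that the ratio in Theorem 2 is optimal. The first two arguments concern only the random set $R=R_t$ for one node $t$. They therefore also apply to distributions over graphs with additional nodes.

### 5.1 The Factor Is Optimal

**Theorem 3.** *For all $q\in(0,1)$ and $\varepsilon>0$, there is a decreasing cascade model, with $q_v\ge q$ and $K_v\le1/q$ for all $v$, for which no distribution over graphs achieves the factor $q+\varepsilon$.*

Taking $q=1/K$ shows that, for $K>1$, the factor $1/(2K+2)$ cannot be improved beyond $1/K$.

*Proof.* As in [16, 9], we use a matroid with many large sets of low rank. Let the in-neighbors of $t$ be the points of the affine space $\mathbb F_Q^D$, and let no other node have in-neighbors. For nonempty $S$, let

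$$1-f_t(S)=(1-q)^{1+\eta\dim S},$$

where $\dim S$ is the affine dimension and $0<\eta<1$. The hazard is a non-negative combination of $\mathbf 1[S\ne\emptyset]$ and the matroid rank $1+\dim S$. It is thus submodular, and the model is decreasing. Also, $q_t=q$.

Fix a set $R$ containing a fraction $r>0$ of the points. A set $A_1$ of $D+1$ independent uniform points meets $R$ with probability at most $\min\{1,(D+1)r\}$.

Next, let $A_2=\{x+sy:s\in\mathbb F_Q\}$, for independent uniform $x$ and $y$. The $Q$ points $x+sy$ are uniform and pairwise independent. By the second moment method, $A_2$ meets $R$ with probability at least $Qr/(1+Qr)$. Considering the cases $(D+1)r\le1$ and $(D+1)r\ge1$, we obtain

$$\mathrm{Prob}[A_1\cap R\ne\emptyset]\ \le\ \Bigl(1+\frac{D+1}Q\Bigr)\mathrm{Prob}[A_2\cap R\neq\emptyset].$$

This is trivial for $r=0$, so it also holds when $R$ is random.

Now $\dim A_2\le1$, while $\dim A_1=D$ with probability tending to $1$ as $Q\to\infty$. A distribution achieving the factor $\beta$ must therefore satisfy

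$$(1-o(1))\,\beta\,\bigl(1-(1-q)^{1+\eta D}\bigr)\ \le\ 1-(1-q)^{1+\eta}.$$

Choosing $\eta$ small, then $D$ large, and then $Q$ large gives $\beta<q+\varepsilon$. ∎

### 5.2 Submodularity Is Not Enough

Consider the rule $f(S)=\min\{|S|,2\}/2$. It is submodular, its first-attempt probability is $\frac12$, and its fatigue rate is $0$. It violates (1), since a second attempt always succeeds.

**Theorem 4.** *Take a complete $4$-ary tree of height $L$, directed towards its root $t$, and give every internal node the rule $f$. Any factor achieved by a distribution over graphs is $O(L^{-1/5})$.*

*Proof.* The argument is a second moment computation, in the manner of percolation on trees [18]. Suppose that the factor $\beta\in(0,1]$ is achieved, and let $\nu$ be $2^L$ times the law of $R$.

For a node $v$ of height $\ell$, form a random binary subtree below $v$ by keeping two random children of each kept node. Let $A_v$ be its set of leaves. The set $A_v$ surely activates $v$, and hence activates $t$ with probability $2^{\ell-L}$. The set of all leaves below $v$ does no better. Writing $x_v(R)=\mathrm{Prob}[A_v\cap R\neq\emptyset\mid R]$, we thus have

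$$\beta2^\ell\le\int x_v\,d\nu\le2^\ell,\qquad \nu(x_v>0)\le2^\ell .$$

By the Cauchy–Schwarz inequality, $\int x_v^2\,d\nu\ge\beta^22^\ell$. Let $y_\ell\in[\beta,1]$ be the average of $2^{-\ell}\int x_v\,d\nu$ over the nodes of height $\ell$.

Choose an integer $m$ with $2/\beta^2\le2^m<4/\beta^2$, and let $v$ have height $\ell\ge m$. Consider the $4^m$ descendants $z$ of $v$ at height $\ell-m$. Each is kept with probability $2^{-m}$. Two of them whose lowest common ancestor lies $j$ levels above them are both kept with probability $\frac23 2^{-m-j}\ge\frac234^{-m}$.

For fixed $R$, let $Z\le2^m$ count the kept nodes $z$ whose random subtree has a leaf in $R$. Then $x_v=\mathrm{Prob}[Z\ge1]\le\mathrm E[Z]=2^{-m}\sum_zx_z$, and

$$\mathrm E[Z(Z-1)]\ \ge\ \tfrac23\,4^{-m}\sum_{z\ne z'}x_zx_{z'}\ \ge\ \tfrac23\Bigl(x_v^2-4^{-m}\sum_zx_z\Bigr).$$

The integral of the right-hand side is at least $\frac23(\beta^22^\ell-2^{\ell-m})\ge\beta^22^\ell/3$. Since $Z-\mathbf 1[Z\ge1]\ge2^{-m}Z(Z-1)$, we obtain

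$$\int\bigl(\mathrm E[Z]-x_v\bigr)\,d\nu\ \ge\ \beta^42^\ell/12 .$$

Averaging over $v$ gives $y_{\ell-m}-y_\ell\ge\beta^4/12$. Hence $\lfloor L/m\rfloor\le12/\beta^4$. As $m\le3/\beta$, it follows that $L\le39/\beta^5$. ∎

### 5.3 The Approximation Ratio Is Optimal

**Theorem 5.** *For every rational $q\in(0,1]$ and every $\varepsilon>0$, it is NP-hard to approximate influence maximization within $\min\{q,1-1/\mathrm e\}+\varepsilon$ for weakly decreasing models with $q_v\ge q$ for all $v$.*

*Proof.* The bound $1-1/\mathrm e+\varepsilon$ is the hardness of maximum coverage [19, 1], for which all probabilities are $1$. For the bound $q+\varepsilon$, we use Feige's multi-prover construction [19].

We start from Label Cover. An instance is a simple biregular bipartite graph with sides $U$ and $W$, label sets $\Lambda$ and $\Lambda'$, and a map $\pi_{uw}:\Lambda\to\Lambda'$ for each edge. A labeling satisfies an edge if $\pi_{uw}$ maps the label of $u$ to the label of $w$. For every $\delta>0$, there are label sets of constant size for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges [20, 21].

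Fix a small $\gamma>0$. Choose $m$ with $(1-q)^m\le\gamma$, and let $\delta=\gamma^3/m^4$. Create a node $(u,\lambda)$, without in-neighbors, for each $u\in U$ and $\lambda\in\Lambda$. A *test* is a tuple $\tau=(w,u_1,\dots,u_m)$ in which each $u_i$ is adjacent to $w$. For a set $S$ of label nodes, let

$$\chi_\tau(S)=\max_{\lambda'\in\Lambda'}\bigl|\{i:\ \pi_{u_iw}(\lambda)=\lambda'\text{ for some }(u_i,\lambda)\in S\}\bigr| .$$

For each test, create $C$ nodes with in-neighbors $\{u_1,\dots,u_m\}\times\Lambda$ and activation function $1-(1-q)^{\chi_\tau(S)}$. The function $\chi_\tau$ is monotone and subadditive, and it is at least $1$ on each in-neighbor. So these nodes are weakly decreasing, with $q_v\ge q$.

Let $n'$ be the total number of test nodes. Choose $C$ so that $|U|(|\Lambda|+1)\le\gamma n'$, and set $k=|U|$.

If the instance is satisfiable, then seeding a satisfying labeling gives $\chi_\tau=m$ for every test. Thus $\sigma\ge(1-\gamma)n'$.

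Otherwise, consider any $k$ seeds. They assign to each $u\in U$ a list of labels, and the lists have average length at most $1$. In a random test, each $u_i$ is uniform on $U$. So the probability that one of the $m$ lists is longer than $m/\gamma$ is at most $\gamma$.

For any labeling of $U$, two independent random neighbors of a random $w$ project to the same label with probability at most $\delta$. Indeed, we could otherwise satisfy more than a $\delta$ fraction of the edges by giving each $w$ its most frequent projection. Now choose a labeling at random from the lists. It follows that, for fixed $i\neq j$, the lists of $u_i$ and $u_j$ both have length at most $m/\gamma$ and contain agreeing labels with probability at most $\delta(m/\gamma)^2$.

Consequently, $\chi_\tau\ge2$ for at most a fraction $\gamma+m^4\delta/\gamma^2=2\gamma$ of the tests. Counting the label nodes and the seeds separately, we get $\sigma\le(q+3\gamma)n'$. The ratio $(q+3\gamma)/(1-\gamma)$ tends to $q$ as $\gamma\to0$. ∎

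## 6 Conclusions

We have shown that a weakly decreasing cascade is within a factor $\rho$ of a distribution over graphs, where $\rho$ depends only on first-attempt probabilities and fatigue rates. The proof separates the randomness of one seed from that of the others, and charges the cost of each step to the nodes which that seed takes away. As a consequence, the best approximation ratio for weakly decreasing models with first-attempt probabilities at least $q$ is $\min\{q,1-1/\mathrm e\}$, up to an arbitrarily small $\varepsilon$, unless NP $\subseteq$ BPP.

Several questions remain open. The examples in Theorem 3 have large in-degree, and we do not know whether decreasing cascades of bounded in-degree admit a constant factor regardless of their fatigue rates. It is also natural to ask whether, in decreasing cascades, coalitions of a bounded number of seeds account for a $1-\varepsilon$ fraction of the influence, just as single seeds account for a $\rho$ fraction.

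Finally, our method takes $n$ cascades to sample one graph, so it does not give a nearly linear running time. A way to sample the sets $R_t$ directly would bring the algorithms of [2] to the decreasing cascade model.
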